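# THE MAXIMAL CUMULATIVE DIVERGENCE OF INDEPENDENT BINARY COVARIATES WITH RELIABILITY AT LEAST ONE HALF

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forward screening via cumulative divergence (CD) collects one conditional CD at each step. We ask how much it can collect in total, at the population level, when the covariates are recorded with error. We consider a continuous response and independent binary covariates, each observed through its own channel with reliability at least $1/2$. For arbitrary success probabilities and unequal reliabilities, we find the exact supremum over all responses and all features of the recorded data. An optimal response sorts the covariate patterns lexicographically, most reliable covariate first. These are the only optimal responses when all reliabilities lie in $(1/2,1)$. The value $1/2$ is a true threshold: at every common reliability in $(0,1/2)$, three sufficiently rare covariates admit a better response. As an application, the natural binary code minimizes the mean absolute error of equiprobable, equally spaced levels over a binary symmetric channel with crossover probability at most $1/4$, for every word length. We also show that the sharp upper bound for a single CD, with ties allowed, is $(\sqrt2+\arctan\sqrt2)^{-2}$.

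KEY WORDS: Attenuation; cumulative divergence; forward screening; index assignment; lexicographic order; noise stability.

## 1. INTRODUCTION

Covariates in large screening studies are often imperfect records of binary factors. An allele may be represented by a correlated marker, and an exposure may be misclassified or missing. The effect on the squared Pearson correlation has been understood since Spearman (1904): it is multiplied by the reliability $\rho$ of the record. In particular, a response that is linear in independent factors of common reliability $\rho$ has $R^2=\rho$ on the records.

Zhou, Zhu, Xu and Li (2020) introduced the cumulative divergence (CD) and built on it a forward screening procedure that uses only the ranks of the response. They bounded each CD by $1/4$, and their theory assumes a lower bound on the conditional CDs. It is natural to ask the opposite question. How much conditional CD is there to be collected along a forward path, and which response supplies the most when the covariates are noisy?

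That forward gains add up to a bounded total is familiar from trace pursuit (Yu, Dong and Zhu, 2016) and from Azadkia and Chatterjee (2021). For the CD, the total over all features turns out to be one sixth of the dependence coefficient of Dette, Siburg and Stoimenov (2013) and Azadkia and Chatterjee (2021). Adding noise to the covariates cannot increase this coefficient, but that fact does not say how much must be lost.

The closest earlier results come from coding theory. Harper (1964) proved that the natural binary numbering minimizes the mean absolute error caused by one flipped bit. Bernstein, Steiglitz and Hopcroft (1966) treated independent flips with small error probability. Crimmins et al. (1969) solved the corresponding problem for squared error. The recent preprint *On a coding problem of Harper* (2026) studies other powers of the error under a single flip. For absolute error, we know of no earlier optimality result whose range of error probabilities is independent of the word length.

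One obstacle is that Harper's argument optimizes each level set of the numbering separately. At a fixed noise level this fails, because small Hamming balls are more stable than subcubes of the same size (O'Donnell, 2014, Chapter 9). We therefore work with the whole ranking at once. We couple five observations and apply the sign inequalities of Bell (1964) and Clauser et al. (1969) to their pairwise comparisons. Chaining sign changes in this way resembles the argument of Kindler and O'Donnell (2012), which gives Gaussian noise stability bounds at a discrete set of noise levels. A positive semidefinite interpolation lets us cover a whole interval.

The contributions are the following. (1) For a continuous response and independent binary covariates with reliabilities at least $1/2$, we obtain the maximal total CD in closed form. We identify all maximizers when the reliabilities lie in $(1/2,1)$. (2) We show that $1/2$ cannot be lowered when arbitrary success probabilities are allowed. Below it we give bounds, but not the exact maximum. (3) We solve the absolute error coding problem for equiprobable, equally spaced levels and crossover probabilities up to $1/4$, equal or not. (4) We replace the bound $1/4$ on a single CD by the sharp constant $0.1781\ldots$.

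Section 2 defines the total CD. Section 3 states the main results, and Section 4 gives examples and the coding application. Section 5 lists what remains open. The proofs are in the Appendix.

## 2. THE TOTAL CUMULATIVE DIVERGENCE

Let $Y$ be a response with distribution function $F$, and let $\widetilde Y$ be an independent copy. For a feature $V$ with $0<\mathrm{var}(V)<\infty$, the CD of Zhou et al. (2020) is
$$
\mathrm{CD}(V\mid Y)=E\big[\mathrm{cov}^2\{V,\mathbf 1(Y<\widetilde Y)\mid\widetilde Y\}\big]\big/\mathrm{var}(V).
$$
Suppose that the recorded covariates form a random vector $\mathbf w$. A forward path is a sequence $V_1,\ldots,V_m$ of square integrable functions of $\mathbf w$. Its $j$th step collects
$$
\omega_j=\mathrm{CD}\{V_j-E(V_j\mid V_1,\ldots,V_{j-1})\mid Y\},\tag{2.1}
$$
with $\omega_j=0$ if the residual vanishes. We also allow paths in which all residuals are taken from linear least squares with an intercept.

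DEFINITION 2.1. *The total cumulative divergence of $\mathbf w$ is*
$$
\mathrm{TCD}(\mathbf w\mid Y)\stackrel{\rm def}{=}\int\mathrm{var}\{\mathrm{pr}(Y<y\mid\mathbf w)\}\,dF(y).
$$

**Theorem 1.** *Let $\Lambda=\sqrt2+\arctan\sqrt2$.*

1. *For every $Y$ and every $V$ with $0<\mathrm{var}(V)<\infty$, we have $\mathrm{CD}(V\mid Y)\le\Lambda^{-2}=0.1781\ldots$. This bound is attained.*
2. *The supremum of $\omega_1+\cdots+\omega_m$ over all $m$ and all forward paths equals $\mathrm{TCD}(\mathbf w\mid Y)$.*

The first assertion limits the gain of one step. Its extremal response is continuous except for an atom of mass $\sqrt2/\Lambda\approx0.597$ at its largest value. For continuous $Y$, the classical Wirtinger inequality gives the smaller constant $1/\pi^2$.

The second assertion is an instance of Bessel's inequality. It shows that a population path whose gains all exceed a cutoff $\nu$ has at most $\mathrm{TCD}/\nu$ steps. For continuous $Y$ we have $\mathrm{TCD}\le1/6$, and $6\,\mathrm{TCD}$ is the coefficient of Azadkia and Chatterjee (2021).

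## 3. FORWARD SCREENING WITH NOISY BINARY COVARIATES

Let $\mathbf x=(X_1,\ldots,X_p)$ be the true covariates and $\mathbf w=(W_1,\ldots,W_p)$ their records. We make two assumptions.

A1. The pairs $(X_k,W_k)$ are independent, and $X_k$ is Bernoulli with success probability $q_k\in(0,1)$.

A2. The distribution function $F$ is continuous, and $Y\perp\!\!\!\perp\mathbf w\mid\mathbf x$.

No regression model is imposed. Write
$$
\sigma_k^2=q_k(1-q_k),\qquad\rho_k=\mathrm{var}\{E(X_k\mid W_k)\}/\sigma_k^2,\qquad\Pi_k=\prod_{j\le k}\{1-(3-\rho_j)\sigma_j^2\},
$$
with $\Pi_0=1$. We call $\rho_k$ the reliability of $W_k$. If $X_k$ is missing completely at random, $\rho_k$ is the probability of observing it. If $W_k$ is a binary proxy, $\rho_k$ is its squared correlation with $X_k$.

We say that $X_j$ *separates* $Y$ if one of the two conditional laws of $Y$ given $X_j$ lies almost surely below the other.

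DEFINITION 3.1. *If $p=0$, every response is lexicographic. If $p\ge1$, the response is lexicographic when some covariate of maximal reliability separates it and, given either value of that covariate, it is lexicographic in the remaining covariates.*

For $\rho_1\ge\cdots\ge\rho_p$, an example is $Y=\sum_k2^{p-k}X_k+\varepsilon$, with an independent $\varepsilon$ uniform on $(0,1)$. The definition also allows the direction of each split, and the choice among equally reliable covariates, to depend on earlier splits.

**Theorem 2.** *Assume A1, A2 and $\rho_1\ge\cdots\ge\rho_p\ge1/2$.*

1. *We have*
$$
\mathrm{TCD}(\mathbf w\mid Y)\le\frac13\sum_{k=1}^p\rho_k\sigma_k^2\,\Pi_{k-1},\tag{3.1}
$$
*with equality for every lexicographic response.*
2. *If $1/2<\rho_k<1$ for all $k$, equality holds only for lexicographic responses.*

Theorem 2 answers the question of Section 1 in this range. The optimal order of the covariates depends on their reliabilities alone, so a very rare covariate comes before a balanced one if it is recorded slightly better.

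With a common reliability $\rho$, the sum in (3.1) telescopes to
$$
\frac{\rho\,(1-\Pi_p)}{3(3-\rho)}.\tag{3.2}
$$
Lexicographic responses have the value (3.2) for every $\rho\in[0,1]$. The next theorem shows that they need not remain optimal below $1/2$.

**Theorem 3.** *Let $0<\rho<1/2$. For all sufficiently small $\epsilon>0$ there is a number $\Delta>0$, depending only on $\rho$ and $\epsilon$, with the following property. Whenever A1 holds with $p\ge3$, $q_1=q_2=q_3=\epsilon$ and common reliability $\rho$, some response satisfying A2 has a total CD that exceeds (3.2) by $\Delta$.*

In the improving response, one rare covariate lowers $Y$ and two others raise it. When all three occur, a lexicographic response follows the first covariate, and the improved response follows the majority. As $\epsilon\to0$, the gain is asymptotic to $\epsilon^3\rho(1-\rho)(1-2\rho)$, which changes sign exactly at $\rho=1/2$.

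Theorem 2 nevertheless gives bounds at all reliabilities. It also bounds the main effects of covariates recorded without error.

**Theorem 4.**

1. *Assume A1, A2 and $\max_k\rho_k\le\rho\le1$. Then $\mathrm{TCD}(\mathbf w\mid Y)$ is at most $\rho/\{3(3-\rho)\}$ if $\rho\ge1/2$, and at most $2\rho/15$ if $\rho\le1/2$.*
2. *Let $Y$ be continuous. Let $X_1,\ldots,X_p$ be independent with finite positive variances, each binary or infinitely divisible. Then*
$$
\sum_{k=1}^p\mathrm{CD}(X_k\mid Y)\le2/15.
$$
*The supremum of this sum over binary designs and continuous responses is at least $1/9+1/2048$.*

By Bessel's inequality, the second assertion applies to any path of linear combinations of the $X_k$ with linear residuals. Such a path collects at most four fifths of the total $1/6$, whatever the link function. Normal, Poisson and chi-squared components are all covered.

## 4. ILLUSTRATIONS

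### 4.1. Examples

**Example 1.** Table 1 evaluates Theorem 2 for balanced covariates with a common reliability. The corresponding maximum of the usual $R^2$ is $\rho$. If half of the entries are missing, for instance, at most $40\%$ of the total $1/6$ survives, however many covariates there are.

Table 1: The maximum of $6\,\mathrm{TCD}$ when all $q_k=1/2$, computed from (3.2).

| $\rho$ | $p=1$ | $p=2$ | $p=3$ | $p\to\infty$ |
|---|---|---|---|---|
| 0.5 | 0.250 | 0.344 | 0.379 | 0.400 |
| 0.6 | 0.300 | 0.420 | 0.468 | 0.500 |
| 0.8 | 0.400 | 0.580 | 0.661 | 0.727 |
| 0.9 | 0.450 | 0.664 | 0.765 | 0.857 |

**Example 2.** The restriction to binary covariates matters. Let $Y=X_1$ be continuous, and let $X_1$ be observed with probability $\rho\in[1/2,1)$. Then $\mathrm{TCD}=\rho/6$, which exceeds the first bound of Theorem 4.

### 4.2. An Application

A code for $2^p$ equally spaced levels is a bijection $N:\{0,1\}^p\to\{0,\ldots,2^p-1\}$. A uniform word $\mathbf x$ is sent, and its bits are flipped independently with probabilities $\delta_1,\ldots,\delta_p$. The received word $\mathbf x'$ is decoded as $N(\mathbf x')$.

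**Corollary 1.** *If $\delta_1\le\cdots\le\delta_p\le1/4$, every code satisfies*
$$
E|N(\mathbf x)-N(\mathbf x')|\ge\sum_{k=1}^p2^{p-k}\delta_k\prod_{j<k}(1-\delta_j).
$$
*The natural code $N(\mathbf x)=\sum_k2^{p-k}X_k$ attains equality. If all $\delta_k\in(0,1/4)$, the optimal codes are exactly those that are lexicographic for the reliabilities $\rho_k=1-2\delta_k$.*

Letting a common $\delta$ tend to zero recovers the inequality of Harper (1964). Corollary 1 allows the expected number of flipped bits to be as large as $p/4$. The reflected Gray code is lexicographic, so it is also optimal in this range.

## 5. CONCLUDING REMARKS

We determined the largest total CD that independent binary covariates can have with a continuous response when all reliabilities are at least $1/2$. These are population results, and they do not address the sampling error of the screening statistics.

The exact maximum below $1/2$ remains open. In the low reliability limit it reduces to the largest sum of main effect CDs, which we have only placed between $1/9+1/2048$ and $2/15$. Our counterexample uses unbalanced covariates. It therefore leaves open whether the natural code is optimal for crossover probabilities between $1/4$ and $1/2$.

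## APPENDIX: LEMMAS AND PROOFS OF THEOREMS

### Appendix A: Some Lemmas

The first lemma collects standard representations; compare Azadkia and Chatterjee (2021) and O'Donnell (2014). Let $(\mathbf x',Y')$ be a conditionally independent copy of $(\mathbf x,Y)$ given $\mathbf w$. Let $(\mathbf z,\widetilde Y)$ be a copy independent of both. Put $U=F(Y)$, $U'=F(Y')$ and $X_S=\prod_{k\in S}(X_k-q_k)/\sigma_k$, and define
$$
Q=E\{\mathrm{sgn}(Y-\widetilde Y)\,\mathrm{sgn}(Y'-\widetilde Y)\}.
$$

**Lemma 1.** *Under A1 and A2,*
$$
\mathrm{TCD}(\mathbf w\mid Y)=\sum_{S\ne\varnothing}\Big(\prod_{k\in S}\rho_k\Big)\mathrm{CD}(X_S\mid Y)=\frac16-\frac12E|U-U'|=\frac14\Big(Q-\frac13\Big).\tag{A.1}
$$

PROOF OF LEMMA 1: The pairs $(X_k,X_k')$ are independent with correlations $\rho_k$. Given $(\mathbf x,\mathbf x',\mathbf z)$, the three responses are independent, and each follows its conditional law given its own covariates. Moreover,
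$$
\mathrm{TCD}=\int_0^1\{\mathrm{pr}(U<u,U'<u)-u^2\}\,du.
$$
Expanding $\mathrm{pr}(U<u\mid\mathbf x)$ in the orthonormal basis $\{X_S\}$ gives the first equality. The second follows from $E\max(U,U')=(1+E|U-U'|)/2$. Finally, $E|U-U'|$ is the probability that $\widetilde Y$ lies between $Y$ and $Y'$, which is $(1-Q)/2$. □

For the next two lemmas fix $q\in(0,1)$ and $\rho\in[1/2,1)$, and set
$$
\sigma^2=q(1-q),\quad\alpha=(1-\rho)(1-q)\sigma^2,\quad\beta=(1-\rho)q\sigma^2,\quad\theta=\frac{\rho\sigma^2}{1+\rho},\quad\tau=1+\rho-\frac1\rho.
$$
Call $(x,z,x')$ a *$\rho$-triple* if its entries are Bernoulli$(q)$, $\mathrm{corr}(x,x')=\rho$, and $z$ is independent of $(x,x')$. The joint law of the pairs $xz$ and $x'z$, with states ordered as $00,10,01,11$, is the matrix
$$
K=\begin{pmatrix}(1-q)^2-\alpha&\alpha&0&0\\ \alpha&\sigma^2-\alpha&0&0\\0&0&\sigma^2-\beta&\beta\\0&0&\beta&q^2-\beta\end{pmatrix}.
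$$
Let $v=(0,1,-1,0)^{\rm T}$ and $K(s)=K-(1-s)\theta vv^{\rm T}$.

**Lemma 2.** *The matrix $K$ is positive definite, and $K(0)$ is positive semidefinite. There is a random binary word $b_0b_1b_2b_3b_4$ such that:*

1. *any three consecutive letters form a $\rho$-triple;*
2. *the joint law of $(b_1b_0,\,b_2b_3)$ is $K(-\rho)$;*
3. *the joint law of $(b_0b_1,\,b_4b_3)$ is $K(\tau)$.*

PROOF OF LEMMA 2: Write a function on the four states as $f(x,z)=c_0+c_1\chi(x)+c_2\chi(z)+c_3\chi(x)\chi(z)$, where $\chi(x)=(x-q)/\sigma$. Then
$$
f^{\rm T}Kf=c_0^2+\rho c_1^2+c_2^2+\rho c_3^2,\qquad\theta(v^{\rm T}f)^2=\frac{\rho}{1+\rho}(c_1-c_2)^2\le\rho c_1^2+c_2^2,
$$
where the last step is the Cauchy–Schwarz inequality. This proves the first sentence.

Give six words the probabilities in the following table. Give their bitwise complements the probabilities obtained by replacing $(q,\alpha,\beta)$ with $(1-q,\beta,\alpha)$.

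| word | probability | $(b_1b_0,\ b_2b_3)$ | $(b_0b_1,\ b_4b_3)$ |
|---|---|---|---|
| 00000 | $(1-q)^2-\alpha$ | 00, 00 | 00, 00 |
| 00101 | $\alpha$ | 00, 10 | 00, 10 |
| 10010 | $\alpha$ | 01, 01 | 10, 01 |
| 01001 | $\alpha$ | 10, 00 | 01, 10 |
| 10100 | $\alpha$ | 01, 10 | 10, 00 |
| 10101 | $\sigma^2-2\alpha-\beta$ | 01, 10 | 10, 10 |

The twelve probabilities sum to one, and all are positive. In particular, the last equals $\sigma^2\{1-(1-\rho)(2-q)\}$, which is positive because $\rho\ge1/2$.

At each of the three positions, the triples $000,001,100,101$ have probabilities $(1-q)^2-\alpha$, $\alpha$, $\alpha$ and $\sigma^2-\alpha$. Their complements have the symmetric values. This is the law of a $\rho$-triple.

Since $\alpha+\beta=(1-\rho)\sigma^2$, the last two columns have laws $K-\rho\sigma^2vv^{\rm T}$ and $K-(1-\rho)\sigma^2vv^{\rm T}$. These are $K(-\rho)$ and $K(\tau)$. □

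**Lemma 3.** *For every integer $t\ge0$,*
$$
\rho\tau^t-(1-\rho)(-\rho)^t\le2\rho-1.
$$
*The inequality is strict if $t\ge2$ and $\rho>1/2$.*

PROOF OF LEMMA 3: Put $\phi_t(s)=(1-s^t)/(1-s)$. Since $\rho(1-\tau)=1-\rho^2$, the right side minus the left side equals
$$
(1-\rho^2)\{\phi_t(\tau)-\phi_t(-\rho)\}.
$$
This vanishes for $t=0,1$, so let $t\ge2$. If $\tau\ge0$, then $\phi_t(\tau)\ge1>\phi_t(-\rho)$.

Otherwise $c=-\tau$ satisfies $0<c\le1-\rho\le1/2\le\rho$, with $c<1-\rho$ when $\rho>1/2$. For even $t$, the function $\phi_t(-s)=(1-s^t)/(1+s)$ is strictly decreasing on $[0,1]$, which gives the claim. For odd $t$,
$$
\phi_t(-s)=1-s(1-s)(1+s^2+\cdots+s^{t-3}).
$$
The claim then follows from $c\le\rho$ and $c(1-c)\le\rho(1-\rho)$, both strict when $\rho>1/2$. □

A *point* is a pair $A=(x,e)$. Here $x$ consists of $d\ge0$ independent nondegenerate bits with arbitrary success probabilities, and $e$ is an independent noise variable. Three points $(A,Z,A')$ form a $\rho$-triple if their bits form $\rho$-triples, independently over the coordinates, and their noises are independent copies that are independent of the bits.

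**Lemma 4.** *Let $(A,Z,A')$ be a $\rho$-triple of points, with $1/2\le\rho\le1$. Let $g$ and $h$ be measurable functions of two points with values $\pm1$ almost everywhere, and suppose $g(A,Z)=-g(Z,A)$. Define*
$$
R=E\{h(A,Z)h(A',Z)\},\quad L=E\{h(Z,A)h(Z,A')\},\quad M=E\{g(Z,A)h(Z,A')\}.
$$
*Then*
$$
R+\rho L+2(1-\rho)M\le1+\rho.\tag{A.2}
$$

PROOF OF LEMMA 4: The case $\rho=1$ is immediate, so let $\rho<1$. Construct points $P_0,\ldots,P_4$ by applying Lemma 2 independently in each coordinate and attaching five independent noises.

Let $\bar h(x,z)$ be the average of $h$ over both noises, viewed as a vector indexed by $\{00,10,01,11\}^d$. With a subscript $j$ referring to coordinate $j$, set
$$
H(s)=\bar h^{\rm T}\Big\{\bigotimes_{j=1}^dK_j(s)\Big\}\bar h=\sum_{t=0}^dB_ts^t.
$$
Both matrices in $K_j(s)=K_j(0)+s\theta_jvv^{\rm T}$ are positive semidefinite. Hence every $B_t\ge0$.

Any three signs satisfy
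$$
s_1s_2+s_2s_3-s_1s_3\le1.\tag{A.3}
$$
Take $s_1=h(P_1,P_0)$, $s_2=g(P_1,P_2)$ and $s_3=-h(P_2,P_3)$. The first two products have mean $M$, by the antisymmetry of $g$. The third involves four distinct noises, so Lemma 2 gives $2M+H(-\rho)\le1$.

Any four signs satisfy
$$
r_0r_1+r_1r_2+r_2r_3-r_0r_3\le2.\tag{A.4}
$$
Take them to be $h(P_0,P_1)$, $h(P_2,P_1)$, $h(P_2,P_3)$ and $h(P_4,P_3)$. Taking expectations gives $2R+L-H(\tau)\le2$.

Add these two bounds with weights $1-\rho$ and $\rho$, and apply Lemma 3 to each term of $H$:
$$
2\rho R+\rho L+2(1-\rho)M\le1+\rho+\rho H(\tau)-(1-\rho)H(-\rho)\le1+\rho+(2\rho-1)H(1).\tag{A.5}
$$

It remains to compare $H(1)$ with $R$. For $Z=(z,\tilde e)$, let $\eta(x,Z)=E_e\,h\{(x,e),Z\}-\bar h(x,z)$. This function has mean zero in $\tilde e$, so
$$
R=H(1)+E\{\eta(x,Z)\eta(x',Z)\}\ge H(1).\tag{A.6}
$$
The inequality holds because the joint law of $(x,x')$ is a positive definite matrix and $Z$ is independent of $(x,x')$. Since $2\rho-1\ge0$, (A.5) and (A.6) give (A.2). □

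**Lemma 5.** *Suppose that $1/2<\rho<1$ and that equality holds in (A.2). Then $\eta=0$ almost everywhere, and (A.3) and (A.4) hold with equality almost surely. Moreover, $x\mapsto\bar h(x,\bar x)$ is affine, where $\bar x$ is the bitwise complement of $x$.*

PROOF OF LEMMA 5: Every inequality in the preceding proof must be an equality. This gives the first two conclusions. By the strict part of Lemma 3, it also gives $B_t=0$ for $t\ge2$.

Let $D_j$ take the difference between the values at the states $10$ and $01$ of coordinate $j$. Then
$$
0=H''(1)=2\sum_{j<l}\theta_j\theta_l\,(D_jD_l\bar h)^{\rm T}\Big(\bigotimes_{i\ne j,l}K_i\Big)(D_jD_l\bar h).
$$
Each $K_i$ is positive definite, so $D_jD_l\bar h=0$ for all $j\ne l$. Thus all mixed second differences of $\bar h(x,\bar x)$ vanish. □

### Appendix B: Proof of Theorems

PROOF OF THEOREM 1: We begin with the first assertion. Suppose that $Y$ takes values $y_1<\cdots<y_J$ with probabilities $\pi_j$, and that $E(V)=0$. Put $m_j=E\{V\mathbf 1(Y\le y_j)\}$, with $m_0=m_J=0$. The numerator of the CD is $\sum_j\pi_jm_{j-1}^2$, and $\mathrm{var}(V)\ge\sum_j(m_j-m_{j-1})^2/\pi_j$.

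If all $m_j$ vanish, there is nothing to prove. Otherwise rescale $V$ so that $\max_j|m_j|=\sqrt{2/3}$, and let the maximum occur at $j^*$. With $l_j=\Lambda\pi_j$, the arithmetic–geometric mean inequality gives
$$
\sum_j\Big\{\frac{(m_j-m_{j-1})^2}{l_j}+l_j(1-m_{j-1}^2)\Big\}\ge2\sum_j|m_j-m_{j-1}|\,(1-m_{j-1}^2)^{1/2}.
$$
Since $(1-t^2)^{1/2}$ decreases on $[0,1]$, the terms with $j\le j^*$ on the right contribute at least
$$
2\int_0^{\sqrt{2/3}}(1-t^2)^{1/2}dt=\arctan\sqrt2+\sqrt2/3.
$$
The other terms contribute at least $2\sqrt{2/3}/\sqrt3=2\sqrt2/3$. The right side is therefore at least $\Lambda=\sum_jl_j$. Cancelling this sum gives $\mathrm{CD}\le\Lambda^{-2}$. For a general law, apply this bound to the empirical distribution of $(V,Y)$ and use the strong law for $V$-statistics.

For equality, let $T$ be uniform on $(0,\Lambda)$ and put $a=\arctan\sqrt2$. Take $Y=\min(T,a)$. Take $V=\cos T$ if $T<a$, and $V=-1/\sqrt3$ otherwise. Then $E(V)=0$, $\mathrm{var}(V)=1/2$, and the numerator is $1/(2\Lambda^2)$.

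For the second assertion, the residuals along a path are centered and mutually uncorrelated functions of $\mathbf w$. Apply Bessel's inequality to $\mathrm{pr}(Y<y\mid\mathbf w)$ and integrate over $y$ to get $\sum_j\omega_j\le\mathrm{TCD}$.

Conversely, take finite partitions generating $\sigma(\mathbf w)$, each obtained from the previous one by splitting one cell. Let $V_j$ indicate one of the two new cells. Under either form of residualization, the residuals span the centered step functions of these partitions. Those are dense among the centered square integrable functions of $\mathbf w$, so $\sum_j\omega_j$ tends to $\mathrm{TCD}$ by Parseval's identity. □

PROOF OF THEOREM 2: *The inequality.* We split $Q$ according to the first index $k$ at which $X_k,Z_k,X_k'$ are not all equal. The first $k-1$ triples are constant with probability $\Pi_{k-1}$. Condition on their common values, and write $\rho=\rho_k$.

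We first represent the later coordinates by a $\rho$-triple of points. For $j>k$, start from a $\rho$-triple of Bernoulli$(q_j)$ bits. Let each point independently keep its bit with probability $(\rho_j/\rho)^{1/2}$, and otherwise redraw it. The result has the law of $(X_j,Z_j,X_j')$. Include these choices, and the randomness of the response given the covariates, in the noise of each point.

The three responses can now be written as $f_{X_k}(A)$, $f_{Z_k}(Z)$ and $f_{X_k'}(A')$. By A2, ties have probability zero. Put
$$
h(A,Z)=\mathrm{sgn}\{f_0(A)-f_1(Z)\},\qquad g(A,Z)=\mathrm{sgn}\{f_0(A)-f_0(Z)\}.
$$

The law of $(X_k,Z_k,X_k')$, restricted to nonconstant patterns, is the sum of two measures. The first gives the patterns $010,101,001,100$ the masses
$$
(1-q_k)\sigma_k^2\times(1,\ \rho,\ 1-\rho,\ 1-\rho).
$$
The second gives their complements the same masses, with $q_k$ in place of $1-q_k$.

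On the four patterns just listed, the product of signs defining $Q$ has means $R,L,M,M$. By Lemma 4, the first measure contributes at most $(1-q_k)\sigma_k^2(1+\rho)$. After exchanging $f_0$ and $f_1$, the same lemma bounds the second contribution by $q_k\sigma_k^2(1+\rho)$.

If all $p$ triples are constant, the three responses are exchangeable, and the product of signs has mean $1/3$. Therefore
$$
Q\le\sum_{k=1}^p(1+\rho_k)\sigma_k^2\Pi_{k-1}+\Pi_p/3.\tag{B.1}
$$
Since $1-\Pi_p=\sum_k(3-\rho_k)\sigma_k^2\Pi_{k-1}$, Lemma 1 turns (B.1) into (3.1).

*Attainment.* The right side of (B.1) is unchanged when equally reliable covariates are permuted, because the sum over such a block telescopes. For a lexicographic response we may thus assume that $X_1$ separates $Y$.

For $k=1$, the function $h$ is then constant, so $R=L=1$ and $M=0$. The first contribution is exactly $(1+\rho_1)\sigma_1^2$. Induction on $p$, applied to the two conditional laws given $X_1$, gives equality. This calculation does not use $\rho_k\ge1/2$.

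*The maximizers.* Suppose that equality holds and $1/2<\rho_k<1$ for all $k$. Then both applications of Lemma 4 at $k=1$ are equalities, and Lemma 5 applies to both.

First we show that $h$ does not depend on the noises. Fix the bits $x$ and $z$. Let $Y_0=f_0(x,e)$ and $Y_1=f_1(z,\tilde e)$ have the continuous distribution functions $G_0$ and $G_1$. The two identities $\eta=0$ say that $G_0(Y_1)$ and $G_1(Y_0)$ are almost surely constant.

If the first constant were in $(0,1)$, then $Y_1$ would lie in an interval that $Y_0$ almost surely avoids, with $Y_0$ falling on both sides of it. Then $G_1(Y_0)$ would take both values $0$ and $1$, a contradiction. Hence $h=\bar h(x,z)\in\{-1,1\}$ almost everywhere. This function cannot depend on a coordinate $j$ with $\rho_j<\rho_1$, since both bits in that coordinate are redrawn with positive probability.

By Lemma 5, $\psi(x)=h(x,\bar x)$ is affine with values $\pm1$. It is therefore constant, or equal to $\pm(2x_j-1)$ for some $j$ with $\rho_j=\rho_1$.

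Equality in (A.4) means that the four signs change at most once. For any $x$ and $z$, the five points have bits $(\bar z,z,x,\bar x,x)$ with positive probability. The first three signs are then $\psi(\bar z)$, $h(x,z)$ and $\psi(x)$. It follows that
$$
h(x,z)=\psi(x)\quad\text{whenever }\psi(\bar z)=\psi(x).\tag{B.2}
$$
If $\psi$ is constant, so is $h$, and $X_1$ separates $Y$.

Otherwise (B.2) gives $h(x,z)=\psi(x)$ whenever $x_j\ne z_j$. For such a pair, consider the bits $(z,x,z,x,z)$, which also have positive probability. There $s_1=s_3=\psi(x)$, so equality in (A.3) forces $g\{(x,e),(z,\tilde e)\}=\psi(x)$ almost surely. The second application of Lemma 4 uses $-h(z,x)$ in place of $h(x,z)$ and has the same $\psi$. It gives the same conclusion for comparisons between two values of $f_1$. Thus $X_j$ separates $Y$.

In either case a covariate of maximal reliability separates $Y$. Relabel it as $X_1$. Equality in (B.1) then forces equality for both conditional laws given $X_1$, and induction shows that $Y$ is lexicographic. □

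PROOF OF THEOREM 3: Start with a lexicographic response, uniform on $(0,1)$, that orders the cells of $(X_1,X_2,X_3)$ as
$$
100,\ 101,\ 110,\ 111,\ 000,\ 001,\ 010,\ 011.
$$
Exchange the two adjacent intervals belonging to $111$ and $000$, keeping the arrangement inside each. Their lengths are $a=\epsilon^3$ and $b=(1-\epsilon)^3$.

Suppose that $S\not\subseteq\{1,2,3\}$. Then $X_S$ has mean zero on every cell, so only the cell containing $u$ contributes to $E\{X_S\mathbf 1(U<u)\}$. The exchange therefore leaves $\mathrm{CD}(X_S\mid Y)$ unchanged.

By (A.1), the change in $\mathrm{TCD}$ is the change in $\int_0^1E\{f_u(\mathbf x)f_u(\mathbf x')\}\,du$, where $f_u=\mathrm{pr}(U<u\mid X_1,X_2,X_3)$. Let $\bar f$ equal $1$ on the first three cells, $1/2$ on the two exchanged cells, and $0$ on the rest. On the two intervals,
$$
f_u=\bar f+s\mathbf 1_{111}+t\mathbf 1_{000},\qquad du=a\,ds+b\,dt.
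$$
The pair $(s,t)$ runs along two sides of the square $[-1/2,1/2]^2$ before the exchange, and along the other two sides after it. The integrand is a quadratic polynomial $n(s,t)$, so the change is
$$
\Delta=a\,\partial_tn(0,0)-b\,\partial_sn(0,0)=2ab\big[E\{\bar f(\mathbf x')\mid000\}-E\{\bar f(\mathbf x')\mid111\}\big].
$$

Given these two cells of $\mathbf x$, the first three bits of $\mathbf x'$ are independent with success probabilities $t_0=(1-\rho)\epsilon$ and $t_1=\rho+(1-\rho)\epsilon$, respectively. At success probability $t$, the mean of $2\bar f-1$ is
$$
c(t)=(t-t^3)-\{(1-t)-(1-t)^3\}=t(1-t)(2t-1).
$$
Hence
$$
\Delta=\epsilon^3(1-\epsilon)^3\{c(t_0)-c(t_1)\}.\tag{B.3}
$$
As $\epsilon\to0$, the term in braces tends to $\rho(1-\rho)(1-2\rho)>0$. □

PROOF OF THEOREM 4: For binary covariates let $\Gamma(\rho)=\sum_{S\ne\varnothing}\rho^{|S|}\mathrm{CD}(X_S\mid Y)$. This is the total CD when each covariate is observed with probability $\rho$. By (A.1), it bounds $\mathrm{TCD}(\mathbf w\mid Y)$ whenever all $\rho_k\le\rho$.

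Theorem 2 gives $\Gamma(\rho)\le\rho/\{3(3-\rho)\}$ for $\rho\ge1/2$. The coefficients of $\Gamma$ are nonnegative, so $\Gamma(\rho)\le2\rho\,\Gamma(1/2)\le2\rho/15$ for $\rho\le1/2$. This proves the first assertion. It also gives $\sum_k\mathrm{CD}(X_k\mid Y)=\Gamma'(0)\le2/15$ for binary covariates.

An infinitely divisible variable with finite variance is a limit, in law and in second moment, of affine combinations of independent Poisson variables. This follows from Kolmogorov's representation. By binomial approximation, it is also such a limit of affine combinations of finitely many independent bits.

Couple each covariate with its approximants so that they converge in $L^2$, independently over $k$, and draw $Y$ given the covariates. By Bessel's inequality and the binary case, the CDs of the approximants sum to at most $2/15$. The CD is continuous in its first argument in $L^2$, so the bound passes to the limit.

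Finally, (3.2) and (B.3) are identities in $\rho\in[0,1]$ for every $\epsilon\in(0,1)$. Differentiating them at $\rho=0$ shows that the response built in the proof of Theorem 3 has
$$
\sum_{k=1}^p\mathrm{CD}(X_k\mid Y)=\frac19\Big\{1-\prod_{k=1}^p(1-3\sigma_k^2)\Big\}+\epsilon^3(1-\epsilon)^3\{1-6\epsilon(1-\epsilon)\}.
$$
Take all $q_k=\epsilon$ with $\epsilon(1-\epsilon)=1/8$, and let $p\to\infty$. The limit is $1/9+1/2048$. □

PROOF OF COROLLARY 1: The sent and received words have the law of $(\mathbf x,\mathbf x')$ in Lemma 1, with $q_k=1/2$ and $\rho_k=1-2\delta_k$. In this case $\Pi_k=2^{-k}\prod_{j\le k}(1-\delta_j)$.

Let $Y=N(\mathbf x)+\varepsilon$, with an independent $\varepsilon$ uniform on $(0,1)$. Then $U=2^{-p}Y$, and
$$
E|U-U'|=2^{-p}E|N(\mathbf x)-N(\mathbf x')|+\Pi_p/3.
$$
By (B.1),
$$
E|U-U'|=\frac{1-Q}{2}\ge\frac12\sum_{k=1}^p\delta_k\Pi_{k-1}+\frac{\Pi_p}{3}.
$$
This is the stated inequality. The equality cases follow from Theorem 2. □
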